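# Efficient PAC RL in POMDPs with Stochastic Transitions and Non-Invertible Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in time-homogeneous Partially Observable Markov Decision Processes (POMDPs) whose emission process cannot be inverted. Transitions are stochastic, there is no optimality gap, and observations may say nothing about $k$ directions of the latent belief. We assume nothing about when, or how strongly, these hidden directions affect later observations. We show that each hidden direction multiplies the minimax sample complexity by $AH^2$, up to a factor polynomial in $k$, where $A$ is the number of actions and $H$ is the horizon. The dependence on all other parameters, including the number of latent states, is polynomial. The upper bound allows continuous spaces and general function approximation. For tabular POMDPs we also give a model-free, oracle-free algorithm. For fixed $k$ and a fixed observability constant in the remaining directions, it uses *polynomially many episodes* and runs in *quasi-polynomial time*. Both upper bounds rest on one inequality: $H$ future observations separate two beliefs at most $O(H)^k$ times better than $k+1$ observations do, up to the observability constant.

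## 1 Introduction

In reinforcement learning (RL), an agent rarely sees the state of its environment. Without further structure, learning under partial observability requires exponentially many episodes in the horizon [11].

Most positive results therefore assume that the latent belief can be stably recovered from the distribution of one or a few future observations. Uehara, Sekhari, Lee, Kallus and Sun [1] assume a left-invertible conditional embedding, together with deterministic transitions and an optimality gap. Results for stochastic transitions assume a revealing or observability condition [3, 4, 9], or a bound on the condition number of a predictive state representation (PSR) [5, 6, 7].

These assumptions are fragile. Two states that look alike already make the emission matrix singular. Multi-step futures may restore the rank, but the resulting singular value depends on the unknown transitions and can be arbitrarily small. This leads to our question: *what is the statistical and computational price of a sensor that is blind in $k$ directions, when nothing is assumed about the dynamics in those directions?*

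Our contributions are as follows.

1. **A condition number bound.** If the sensor is $\gamma$-observable outside $k$ directions, then futures of length $k+1$ have condition number at most $(160H)^k/\gamma$, whatever the transitions are (Theorem 2).
2. **Matching exponents.** The sample complexity is at most $O(AH^2)^k$ times a polynomial whose degree does not depend on $k$ (Theorem 3). It is at least $(AH^2/\mathrm{poly}(k))^k$ (Theorem 1).
3. **An oracle-free algorithm.** For fixed $k$ and $\gamma$, tabular POMDPs with any number of states can be learned from polynomially many episodes in quasi-polynomial time (Theorem 4).

| | Transitions | Assumption on observations | Episodes | Time |
|---|---|---|---|---|
| [1] | Deterministic | Invertible embedding | Polynomial | Polynomial |
| [3–7] | Stochastic | Condition number assumed | Polynomial | Needs oracle |
| [9] | Stochastic | $k=0$ | Quasi-polynomial | Quasi-polynomial |
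| **Theorem 3** | Stochastic | $k$ hidden directions | $\mathrm{poly}\cdot O(AH^2)^k$ | Needs oracle |
| **Theorem 4** | Stochastic | $k=O(1)$ hidden directions | Polynomial | Quasi-polynomial |

*Table 1: Comparison with existing guarantees. The quasi-polynomial entries treat $\gamma$ as a constant.*

### 1.1 Related Works

**Statistically efficient learning in POMDPs.** Optimistic maximum likelihood estimation (OMLE) was introduced in [4] and extended to PSRs in [5, 6, 7]. Theorem 3 uses this algorithm, and its proof follows the Hellinger-distance approach of [6]. The new ingredient is that we prove the stability that those works assume. Lower bounds for revealing POMDPs appear in [12]. For latent MDPs, [13] removes separation assumptions at a cost exponential in the number of contexts.

**Computational challenge in POMDPs.** Golowich, Moitra and Rohatgi give quasi-polynomial planning [8] and learning [9] when $k=0$. They also show that polynomial-time planning is impossible under the Exponential Time Hypothesis. They ask for guarantees in overcomplete POMDPs [8], and for polynomial sample complexity in quasi-polynomial time [9]. Theorem 4 gives both for bounded $k$. Dobson, Jog and Shiu [10] plan in known POMDPs under a decodability condition. Our Lemma 6 is in the same spirit, and its first half adapts an argument of Dor [17].

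**Products of matrices.** Exact rank arguments showing that short futures suffice are classical [14], but they give no condition number. The closest quantitative statement is the uniform bound on matrix products of joint spectral radius one, conjectured in [15] and treated in [16]. Its exponent depends on the ambient dimension. We borrow the idea of rescaling a norm along invariant subspaces from that literature. Our exponent depends only on the hidden subspace, and our bound covers adaptive policies.

**Algorithmic ingredients.** Algorithm 2 combines value link functions [2], promised continuation values [18], point-based and dual dynamic programming [19, 20], and an elliptical stopping test as in [1].

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Processes

A POMDP is a tuple $(H,\mathcal S,\mathcal A,\mathcal O,\mathbb T,\mathbb O,\mu,r)$. An episode starts from $s_0\sim\mu$. At step $h=0,\dots,H-1$ the agent sees $o_h\sim\mathbb O(\cdot\mid s_h)$, plays $a_h$ and earns $r(o_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\mathbb T(\cdot\mid s_h,a_h)$. The function $r$ is known, and a noisy reward can be included in the observation.

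There are $A\ge2$ actions. The spaces $\mathcal S$ and $\mathcal O$ are standard Borel, with sizes $S$ and $O$ when finite. Emissions have densities $\mathbb O(o\mid s)$ with respect to a measure $\nu$. A policy is $\epsilon$-optimal if its expected total reward $V^\pi$ is at least $V^\star-\epsilon$, where $V^\star$ is the optimum over all history-dependent policies.

Fix a $d$-dimensional space $X$ of signed measures on $\mathcal S$ that contains $\mu$ and every $\mathbb T(\cdot\mid s,a)$. In the tabular case we may take $X=\mathbb R^S$. For low-rank transitions we may take $d$ at most the rank plus one. Write $\|x\|$ for the total variation norm and $\mathbf 1(x)$ for the total mass. Define operators on $X$, for $\nu$-almost every $o$, by
$$B_{oa}x=\int \mathbb T(\cdot\mid s,a)\,\mathbb O(o\mid s)\,x(ds).$$

A history $\tau$ of length $t$ consists of $t$ observation-action pairs. Let $B_\tau$ be the corresponding product of operators, and let $\pi(\tau)$ be the product of the action probabilities of $\pi$. For a seminorm $q$ on $X$, set
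$$(\mathcal Tq)(x)=\int\max_a q(B_{oa}x)\,\nu(do),\qquad\text{so that}\qquad \mathcal T^tq(x)=\max_\pi\int_{|\tau|=t}\pi(\tau)\,q(B_\tau x)\,d\tau .$$
The map $\mathcal T$ sends seminorms to seminorms. It is monotone, positively homogeneous and subadditive, and $\mathcal T\|\cdot\|\le\|\cdot\|$.

Let $p_0(x)=|\mathbf 1(x)|$ and $p_t=\mathcal T^tp_0$. For beliefs $b,b'$, the number $p_t(b-b')$ is the largest $L_1$ distance that a policy can produce between their next $t$ observations. We have $p_1(x)=\|\mathbb Ox\|_1$ and $p_0\le p_1\le p_2\le\dots\le\|\cdot\|$.

### 2.2 POMDPs with Hidden Directions

**Assumption 1 ($(k,\gamma)$-observability).** There are $\gamma\in(0,1]$ and a subspace $N\subseteq\{x\in X:\mathbf 1(x)=0\}$ with $\dim N\le k$ such that
$$\|\mathbb Ox\|_1\ge\gamma\,\mathrm{dist}(x,N)\qquad\text{for all }x\in X.$$

The learner knows $k$ and $\gamma$, but not $N$. Throughout, $K=k+1<H$ and $\epsilon,\delta\in(0,1)$.

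**Example 1 (Conditional embeddings with a kernel).** Let $X=\mathbb R^S$, let $\|\psi(o)\|_2\le1$, and let $G$ have columns $\mathbb E[\psi(o)\mid s]$. Suppose that $S-k$ singular values of $G$ are at least $\alpha$. The embedding assumption of [1] is the case $k=0$, and one-hot features give $G=\mathbb O$.

Let $N_0$ be spanned by the remaining $k$ right singular vectors. The component $z$ of $x$ orthogonal to $N_0$ satisfies $\|z\|\le\sqrt S\,\|Gx\|_2/\alpha\le\sqrt S\,p_1(x)/\alpha$. For $N=\{y-\mathbf 1(y)\mu:y\in N_0\}$ we get $\mathrm{dist}(x,N)\le2\|z\|+p_0(x)$. Hence Assumption 1 holds with $\gamma=\alpha/(3\sqrt S)$.

**Example 2 (Aliasing).** Take a tabular sensor with $\|\mathbb Ox\|_1\ge\gamma\|x\|$. Add $k$ states whose emissions are copies or mixtures of existing ones, and choose all transitions arbitrarily. Assumption 1 holds with $N=\ker\mathbb O$. At the other extreme, every POMDP is $(d-1,1)$-observable with $N=\ker\mathbf 1$.

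Time homogeneity cannot be dropped. A step-dependent combination lock has one hidden direction per step and needs $A^{\Omega(H)}$ episodes [3, 11]. Our model does not formally contain that of [1], which allows step-dependent dynamics and requires linearity only of $Q^\star$.

### 2.3 Function Approximation

In Section 4 the learner is given a class $\mathcal M$ of POMDPs that contains the true model $M^\star$. Each member satisfies Assumption 1 with its own $X$ and $N$, and $d$ refers to $M^\star$.

Let $P_M(\tau)=\mathbf 1(B^M_\tau\mu^M)$ for $|\tau|=H$. The bracketing number $\mathcal N(\rho)$ is the least size of a set of functions such that each $M$ has a member $U\ge P_M$ with $\int\pi(\tau)(U-P_M)(\tau)\,d\tau\le\rho$ for every $\pi$. It is at most $|\mathcal M|$. For tabular models, rounding the parameters upward gives $\ln\mathcal N(\rho)=O((S^2A+SO)\ln(SOH/\rho))$.

## 3 Lower Bounds

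We first show that hidden directions cost powers of the horizon as well as powers of $A$.

**Theorem 1 (Lower bound).** Let $k\ge1$, $A\ge8$ and $H\ge70k\ln(4k)$. There is a family of POMDPs with $S\le4kH+2$ and $O\le32H^2$, each satisfying Assumption 1 with $X=\mathbb R^S$ and $\gamma=1/(2k+5)$, for which the following holds. Any algorithm that plays $T$ episodes and returns a $1/16$-optimal policy with probability at least $2/3$ on every member has
$$T\ge\left(\frac{AH^2}{(56k\ln(4k))^2}\right)^{k}.$$

The construction has $k$ phases that look identical. Leaving a phase takes about $H/k$ steps, and an unknown key is needed to survive each step. Without the key, the agent sees a signal of size about $H^{-k}$ for one of about $A^k$ action sequences. The proof is in Appendix A.

## 4 Learning with Function Approximation

Both of our algorithms rely on the following fact.

**Theorem 2 (Short futures suffice).** Under Assumption 1,
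$$p_H(x)\le\Lambda\,p_{k+1}(x)\quad\text{for all }x\in X,\qquad\text{where }\Lambda=(160H)^k/\gamma .$$

The latent belief need not be recoverable. The theorem says that a direction which is nearly invisible for $k+1$ steps is nearly irrelevant for all $H$ steps.

The proof, in Appendix B, starts from the total variation norm, which the dynamics do not expand. If the current norm is much larger than $p_{k+1}$, we find a nearly invariant subspace of $N$ and halve the norm along it. This increases the expansion rate slightly. The increases form a geometric series with sum at most $k/H$, however many halvings are needed.

### 4.1 Algorithm

Let $\mathcal L(M)$ be the sum of $\ln P_M(\tau)$ over the episodes collected so far. As usual, we assume that the maximum below is attained.

**Algorithm 1 (OMLE [4, 5, 6]).** For $i=1,\dots,I$:

1. Choose $(M_i,\pi_i)$ maximizing $V^\pi_M$ subject to $\mathcal L(M)\ge\sup_{M'}\mathcal L(M')-\beta$.
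2. For each $0\le h<H-K$, collect one episode that follows $\pi_i$ for $h$ steps and then plays uniformly.

Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_I$.

### 4.2 Analysis

**Theorem 3 (Sample complexity).** Let $T=IH$ and $\beta=2\ln(\mathcal N(T^{-2})/\delta)+2$. Algorithm 1 uses at most $T$ episodes. With probability at least $1-\delta$,
$$V^\star-V^{\hat\pi}\le C\Lambda H^2\sqrt{dA^{k+1}\beta\ln(1+T)/T},$$
where $C$ is universal. Thus $\hat\pi$ is $\epsilon$-optimal after
$$\tilde O\left(\frac{dAH^4\beta}{\gamma^2\epsilon^2}\,\big(160^2AH^2\big)^k\right)\ \text{episodes.}$$

The proof is in Appendix C. For tabular models, $d\le S$ and $\beta=\tilde O(S^2A+SO+\ln(1/\delta))$. On instances of the size used in Theorem 1, the minimax exponents of $A$ and $H$ are therefore $k+O(1)$ and $2k+O(1)$.

## 5 Computationally Efficient Algorithm

We now assume that $\mathcal O$ is finite, and we remove the model class and the optimization oracle.

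Let $D=(AO)^K$ and define $Z:X\to\mathbb R^D$ by $(Zx)_\tau=A^{-K}\mathbf 1(B_\tau x)$ for $|\tau|=K$. For a belief $x$, this is the law of the next $K$ steps under uniform actions. With $\Lambda_1=\lceil A^K\Lambda\rceil$, Theorem 2 gives
$$\|Zx\|_1\le p_K(x)\le p_H(x)\le\Lambda_1\|Zx\|_1. \tag{1}$$
So every value function is a bounded linear function of $Zx$.

Let $Z^+x=(Zx,(ZB_{oa}x)_{o,a})\in\mathbb R^{D^+}$, where $D^+=D(1+AO)$. Playing uniformly for $K+1$ steps from a belief $b$ gives an unbiased estimate $Y$ of $Z^+b$. Its first block is the indicator of the first $K$ pairs. Its other blocks together form $A$ times the indicator of all $K+1$ pairs.

### 5.1 Algorithm

The algorithm keeps a data set $\mathcal D\subset\mathbb R^{D^+}$. Each element approximates $Z^+u$, for some unknown $u\in X$, to $\ell_1$ error $\zeta$. Let $\hat U$ and $\hat U_{oa}$ be the matrices whose columns are the corresponding blocks of these elements. We set
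$$R_0=4H\Lambda_1,\qquad \eta=\frac{\epsilon}{12HR_0},\qquad \kappa=\frac{\eta}{16\Lambda_1},\qquad R=\frac{144\Lambda_1R_0}{\eta\kappa}.$$
The accuracy $\zeta$ and a block length $L$ are fixed in Appendix D.

**Promises.** The agent does not track its belief $b$. It holds a *promise* $g\in\mathbb R^D$, which claims a future reward of $\langle g,Zb\rangle$. For a polytope $\Gamma$ of promises, let $\mathcal B(\Gamma)$ be the set of $g\in[-R,R]^D$ with the following property. There are $g_{oa}\in\Gamma$ and $\pi(a\mid o)\ge0$, with $\sum_a\pi(a\mid o)\le1$, such that
$$w=\Big(g,\ \big(-\pi(a\mid o)(r(o,a)\mathbf 1+g_{oa})\big)_{o,a}\Big)\quad\text{satisfies}\quad|\langle w,v\rangle|\le R\zeta\ \ \text{for all }v\in\mathcal D. \tag{2}$$
These constraints are linear in $g$, $\pi(a\mid o)$ and $\pi(a\mid o)g_{oa}$. Also $0\in\mathcal B(\Gamma)$.

To act on $g$, the agent sees $o$, plays $a$ with probability $\pi(a\mid o)$ and adopts the promise $g_{oa}$. With the remaining probability it *quits*: it holds the promise $0$ and plays arbitrarily from then on.

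Promises at step $H_0=H-K$ are exact. For a $K$-step policy $\pi$, let $g^\pi_\tau=A^K\pi(\tau)r(\tau)$, where $r(\tau)$ is the total reward along $\tau$. Let $\Gamma_{H_0}$ be the convex hull of $0$ and all $g^\pi$. It has a linear description in the variables $\pi(\tau)$ and lies in $[-R_0,R_0]^D$.

**Dual trees.** Each application of $\mathcal B$ multiplies the description size by about $AO$. We therefore compress at *checkpoints*, which are the multiples of $L$ in $[0,H_0)$. For a checkpoint $h$, let
$$h'=\min\{h+L,H_0\},\qquad \bar\Gamma_h=\mathcal B^{h'-h}(\Gamma_{h'})\cap[-R_0,R_0]^D.$$
Write $\sigma_\Gamma(z)=\max_{g\in\Gamma}\langle g,z\rangle$. Linear programming duality, with multipliers $c$ for (2), gives
$$\sigma_{\mathcal B(\Gamma)}(z)=\min_c\Big\{R\big(\|z-\hat Uc\|_1+\zeta\|c\|_1\big)+\sum_o\max_a\big[r(o,a)\langle\mathbf 1,\hat U_{oa}c\rangle+\sigma_\Gamma(\hat U_{oa}c)\big]_+\Big\}.$$

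To iterate this formula, take variables $z_\emptyset$ and $c_\tau$ for $|\tau|<h'-h$, and put
$$z_{\tau oa}=\hat U_{oa}c_\tau,\qquad e_\tau=\|z_\tau-\hat Uc_\tau\|_1+\zeta\|c_\tau\|_1,$$
$$\Phi_\tau=Re_\tau+\sum_o\max_a\big[r(o,a)\langle\mathbf 1,z_{\tau oa}\rangle+\Phi_{\tau oa}\big]_+ ,$$
with $\Phi_\tau=\sigma_{\Gamma_{h'}}(z_\tau)$ at the leaves $|\tau|=h'-h$. Then
$$\sigma_{\bar\Gamma_h}(z)=\min\big\{R_0\|z-z_\emptyset\|_1+\Phi_\emptyset\big\}. \tag{3}$$
This is a single linear program. We call a minimizer a *dual tree* for $(h,z)$.

The planner keeps a dictionary $\mathcal Z$ of $\ell_1$-unit vectors. Let $\rho(z)=\min\{\|z-\lambda z'\|_1:z'\in\mathcal Z,\ \lambda\ge0\}$.

**Algorithm 2 (Main loop).**

1. Estimate $Z\mu$ to $\ell_1$ error $\zeta$ by an empirical distribution $\hat z_0$. Set $\mathcal D=\emptyset$.
2. Let $\hat\pi=\mathrm{Plan}(\mathcal D)$. Let $w_h$ be the random vector (2) that $\hat\pi$ holds just before seeing $o_h$, with $w_h=0$ after quitting.
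3. Let $\mathcal V$ consist of $\mathcal D$ and the coordinate vectors of $\mathbb R^{D^+}$ scaled by $\zeta$. Set $\Sigma=\sum_{v\in\mathcal V}vv^\top$.
4. For each $h<H_0$, repeatedly run $\hat\pi$ for $h$ steps and then collect $Y$. For each $v\in\mathcal V$, estimate $m_{h,v}=\mathbb E[\langle w_h,v\rangle Y]/(2R\zeta)$ to $\ell_1$ error $\zeta$ by $\hat m_{h,v}$.
5. If $\|\hat m_{h,v}\|_{\Sigma^{-1}}\le1$ for all $h,v$, return $\hat\pi$. Otherwise add one violating $\hat m_{h,v}$ to $\mathcal D$ and go to line 2.

**Algorithm 3 (Plan).**

1. Set $\mathcal Z=\{\hat z_0\}$.
2. Process the checkpoints $h$ in decreasing order. For each $z\in\mathcal Z$, maximize $\langle g,z\rangle$ over $\bar\Gamma_h$ and round the maximizer toward zero to multiples of $\zeta$. Let $\Gamma_h$ be the convex hull of these points and $0$.
3. Compute a dual tree for every $z\in\mathcal Z$ and every checkpoint with $h'<H_0$. Test whether $\max_\pi\sum_{|\tau|=L}\pi(\tau)\rho(z_\tau)\le\eta$.
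4. If some tree fails, choose one. Normalize its nonzero leaves, round them to unit vectors within distance $\kappa/8$, add them to $\mathcal Z$ and go to line 2.
5. Return the policy whose initial promise $g_0$ maximizes $\langle g,\hat z_0\rangle$ over $\Gamma_0$.

At a checkpoint, the promise is a convex combination of the points from line 2. The policy draws one of them with these weights. It quits if it draws $0$. Otherwise it follows the stored solution of the corresponding linear program, starting from the unrounded maximizer.

### 5.2 Analysis

**Theorem 4 (Sample and computational complexity).** Suppose that Assumption 1 holds and $\mathcal O$ is finite. Let $n=AOH/(\gamma\epsilon)$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal policy after
$$(AOH)^{O(k+1)}(\gamma\epsilon)^{-O(1)}\ln(2/\delta)$$
episodes. Up to a factor polynomial in $\ln(2/\delta)$ and the bit size of $r$, its running time is

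- **(a)** $n^{O((k+1)^2(k+\gamma^{-2})\ln n)}$ if $\mathcal S$ is finite and $X=\mathbb R^S$;
- **(b)** $n^{O(d(k+1))}$ for an arbitrary state space, with $L=1$.

The proof, in Appendix D, has three steps.

1. The planner terminates, because the leaves of every dual tree lie near a fixed family of low-dimensional subspaces.
2. The initial promise is nearly optimistic.
3. A broken promise yields a new direction in the data, which can happen only polynomially often.

**Remark 1 (Comparison to [1]).** Determinism lets the algorithm of [1] revisit a latent state and average its observations. Here a belief is typically seen only once. We average across different beliefs instead, and weight each future by the residual of the current promise.

## 6 Learning with Multi-step Futures

Suppose that Assumption 1 holds with $p_m(x)$ in place of $\|\mathbb Ox\|_1$, where $m\ge1$ and $m+k<H$. The proof of Theorem 2 then gives $p_H\le\Lambda p_{m+k}$. Theorems 3 and 4(b) use Assumption 1 only through this inequality. They therefore hold with $K=m+k$ in place of $k+1$.

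## 7 Summary

In time-homogeneous POMDPs, invertibility of the emission process can be dropped at a statistical price of about $AH^2$ per hidden direction. This price is necessary. With boundedly many hidden directions, tabular models can be learned without oracles. Two gaps remain: our statistical bounds differ by a factor $k^{O(k)}$ and a fixed polynomial, and the oracle-free algorithm needs a finite observation alphabet.

## A Proof of Theorem 1

**Construction.** Take a prime $q\in[2H,4H]$. Set $C=\lfloor A/8\rfloor\ge A/16$ and $\lambda=2k\ln(4k)/H\le1/35$. The states are a goal $\mathsf g$, a sink $\bot$, and pairs $(j,i)$ with phase $0\le j<k$ and $i\in\mathbb F_q$. Let $\mu_j$ be uniform on phase $j$, let $\mu_k$ be the point mass at $\mathsf g$, and let $\mu=\mu_0$.

An observation is a pair $(\omega,y)\in\mathbb F_q^2\times\{0,1\}$, and the reward is $y$. Put $i_j(\omega)=\omega_1+j\omega_2$. In state $(j,i)$ the point $\omega$ is uniform on the line $i_j(\omega)=i$. In $\mathsf g$ and $\bot$ it is uniform on the plane. The bit $y$ is drawn independently, with mean $3/4$ in $\mathsf g$ and $1/2$ elsewhere.

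Actions are tuples $(u_0,u_1,b,c)\in\{0,1\}^3\times[C]$, and surplus actions are duplicates. A model $\theta$ consists of a key $\xi:\mathbb F_q\to\{0,1\}$ and a code $(c_0,\dots,c_{k-1})\in[C]^k$. Let $\bar j=j\bmod2$. From state $(j,i)$:

- If $u_{\bar j}\ne\xi(i)$, move to $\bot$.
- If $u_{\bar j}=\xi(i)$ and $(b,c)=(\bar j,c_j)$, draw the next state from $(1-\lambda)\mu_j+\lambda\mu_{j+1}$.
- Otherwise, draw it from $\mu_j$.

Both $\mathsf g$ and $\bot$ lead to $\bot$.

**Observability.** Let $N$ be spanned by $\mu_j-e_\bot$ for $j<k$, so that $N\subseteq\ker\mathbb O$. After subtracting an element of $N$, we may assume that the restriction $x_j$ of $x$ to each phase has mass zero. Let $t=\|\mathbb Ox\|_1$.

The total mass gives $|x_{\mathsf g}+x_\bot|\le t$. The mean of $2y-1$ gives $|x_{\mathsf g}|\le2t$, and hence $|x_\bot|\le3t$. The function $i_j$ is uniform on every line of another direction, so its signed law is $x_j+(x_{\mathsf g}+x_\bot)\mathrm{Unif}$. This gives $\|x_j\|\le2t$. Therefore $\|x\|\le(2k+5)t$.

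**A good policy.** The value of a policy is $H/2+\frac14\Pr(\text{visit }\mathsf g)$. Use $k$ blocks of length $\lfloor(H-1)/k\rfloor\ge H/(2k)$. In block $j$, play
$$u_{\bar j}=\xi(i_j(\omega)),\qquad u_{1-\bar j}=\xi(i_{j+1}(\omega)),\qquad(b,c)=(\bar j,c_j).$$
This is safe in phases $j$ and $j+1$, and it cannot advance from phase $j+1$. Each block fails with probability at most $1/(4k)$. The goal is thus reached with probability at least $3/4$, so any $1/16$-optimal policy reaches it with probability at least $1/2$.

**Likelihood ratio.** Let $\mathbb E_0$ refer to the null model, whose observations are independent and uniform. Model $\theta$ can be generated by drawing uniform points $\omega_t$ and letting the points and actions drive the phase.

Let $w_t$ be the probability that this driven chain is at $\mathsf g$ at step $t$. It depends only on earlier points and actions, and $W_\theta=\sum_tw_t\le1$. The two models agree until the goal is reached, so a policy $\pi$ visits the goal with probability $\mathbb E_0^\pi W_\theta$. The likelihood ratio of an episode is
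$$\ell=1+\tfrac12\sum_tw_t(2y_t-1)\ge\tfrac12 .$$
In this range $-\ln\ell\le-(\ell-1)+(\ell-1)^2$. The summands are martingale differences, so
$$\mathrm{KL}(P_0^\pi\|P_\theta^\pi)\le\tfrac14\mathbb E_0^\pi W_\theta^2 .$$

**Averaging over models.** Let $\theta$ be uniform, and fix $\pi$. A sequence $\mathbf t=(t_0<\dots<t_{k-1})$ of advance times determines the phase $j(s)$ at each step $s\le t_{k-1}$. Let $I_{\mathbf t}$ indicate that all the corresponding key checks are passed.

Under the null model, the indices $i_{j(s)}(\omega_s)$ are independent and uniform. Given the past, each is new with probability at least $1/2$. The key is independent of the trajectory, so
$$\mathbb EI_{\mathbf t}\le\mathbb E\,2^{-\#\{\text{distinct indices}\}}\le(3/4)^{t_{k-1}+1}.$$
At most one code matches the actions at the times $\mathbf t$. Hence the sum of $W_\theta$ over codes is at most $\lambda^k\sum_{\mathbf t}I_{\mathbf t}$. By Minkowski's inequality,
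$$\mathbb E_\theta\mathbb E_0^\pi W_\theta^2\le\frac{\lambda^{2k}}{C^k}\Big(\sum_{l\ge1}(3/4)^{l/2}\Big)^{2k}\le\Big(\frac{49\lambda^2}{C}\Big)^k=:\varepsilon_0\le\frac1{24}.$$

If the algorithm is run on the null model, Markov's inequality shows that its output is $1/16$-optimal for at most a $4\varepsilon_0$ fraction of the models. The chain rule and Pinsker's inequality now give $2/3\le4\varepsilon_0+\sqrt{T\varepsilon_0/8}$. Therefore $T\ge2/\varepsilon_0$, which implies the claim. ∎

## B Proof of Theorem 2

If $k=0$, then $p_H\le\|\cdot\|\le p_1/\gamma$. Assume $k\ge1$. For a norm $q$ and a subspace $V$, write $q_V(x)=\min_{y\in V}q(x-y)$. Put
$$\Delta=\mathrm{dist}(\cdot,N),\qquad w_j=\sum_{i=0}^j\mathcal T^i\Delta .$$
Call a norm $q$ *$\theta$-admissible* if $q_N=\Delta$ and $\mathcal Tq\le(1+\theta)q$. The total variation norm is $0$-admissible.

**Lemma 1 (A nearly invariant subspace).** Let $q$ be $\theta$-admissible with $\theta\le1$, and let $0<\eta\le1$. There is a subspace $V\subseteq N$ such that
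$$\mathcal Tq_V\le\eta q\ \text{ on }V,\qquad q_V\le(4/\eta)^kw_k\ \text{ on }X.$$

*Proof.* Start from $V=N$. We maintain $q_V\le(4/\eta)^jw_j$ after $j$ steps, which holds for $j=0$.

Suppose that some $y_0\in V$ has $q(y_0)=1$ and $\mathcal Tq_V(y_0)>\eta$. By Hahn–Banach, there is a linear functional $\ell$ with $|\ell|\le\mathcal Tq_V$ and $\ell(y_0)>\eta$. Let $V'=V\cap\ker\ell$.

Write $x=y+z$ with $y\in V$ and $q(z)=q_V(x)$. The vector $y-\ell(y)y_0/\ell(y_0)$ lies in $V'$, and $|\ell(z)|\le\mathcal Tq(z)\le2q_V(x)$. Hence
$$q_{V'}(x)\le q_V(x)+\frac{|\ell(x)|+|\ell(z)|}{\eta}\le\frac{3q_V(x)+\mathcal Tq_V(x)}{\eta}\le(4/\eta)^{j+1}w_{j+1}(x).$$
Replace $V$ by $V'$. The dimension drops at each step, so the process stops after at most $k$ steps. ∎

**Lemma 2 (Halving the norm).** With $q$, $\eta$ and $V$ as in Lemma 1, the norm $q'=(q+q_V)/2$ is $(\theta+\eta)$-admissible.

*Proof.* Since $q_N\le q'\le q$, we have $q'_N=\Delta$. Write $x=y+z$ as above. Then $q(y)\le q(x)+q_V(x)=2q'(x)$, so
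$$\mathcal Tq_V(x)\le\mathcal Tq_V(y)+\mathcal Tq(z)\le2\eta q'(x)+(1+\theta)q_V(x).$$
Averaging this with $\mathcal Tq\le(1+\theta)q$ gives $\mathcal Tq'\le(1+\theta+\eta)q'$. ∎

Now fix $\zeta>0$ and let $\bar w=w_k+\zeta\|\cdot\|$. Set
$$R_i=2(14H)^k(4/3)^i,\qquad \eta_i=\frac2{7H}(3/4)^{i/k}.$$
These satisfy
$$(4/\eta_i)^k=R_i/2,\qquad \sum_{i\ge1}\eta_i\le\frac{2k}{7H\ln(4/3)}\le\frac kH\le1 .$$

For large $i$ we have $\|\cdot\|\le R_i\bar w$. If an admissible $q$ satisfies $q\le R_i\bar w$, then Lemmas 1 and 2 with $\eta=\eta_i$ give $q'\le\frac34R_i\bar w=R_{i-1}\bar w$. Descending to $i=0$, we obtain a $(k/H)$-admissible norm $q\le2(14H)^k\bar w$. Since $p_0\le\Delta\le q$,
$$p_H\le\mathcal T^Hq\le e^kq\le2(39H)^k\bar w .$$

Let $\zeta\to0$. Assumption 1 gives $\mathcal T^i\Delta\le p_{i+1}/\gamma$, so $w_k\le(k+1)p_{k+1}/\gamma$. Finally, $2(k+1)39^k\le160^k$. ∎

## C Proof of Theorem 3

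For $M\in\mathcal M$, $x\in X^\star$ and $y\in X^M$, define
$$D^\pi_t(x,y)=\int_{|\tau|=t}\pi(\tau)\,\big|\mathbf 1(B^\star_\tau x)-\mathbf 1(B^M_\tau y)\big|\,d\tau,\qquad D_t=\max_\pi D_t^\pi .$$
Let $f_M(x)=\min_yD_{K+1}(x,y)$. This is a seminorm on $X^\star$, and $f_M\le\|\cdot\|$.

**Lemma 3 (Error decomposition).** For $t\le H$,
$$D_t^\pi(x,y)\le\Lambda D_K(x,y)+2\Lambda\sum_{0\le h<t-K}\int_{|\tau|=h}\pi(\tau)f_M(B^\star_\tau x)\,d\tau .$$

*Proof.* We use induction on $t$. For $t\le K$ the claim follows from $D_t\le D_K$. For $t>K$, let $y'$ attain $f_M(x)$. Theorem 2, applied to $M$, gives
$$D^\pi_t(x,y)\le\Lambda p^M_K(y-y')+D_t^\pi(x,y')\le\Lambda D_K(x,y)+\Lambda f_M(x)+D^\pi_t(x,y').$$
Expand the last term over the first pair $(o,a)$, and apply the induction hypothesis to $(B^\star_{oa}x,B^M_{oa}y')$. The $D_K$ terms integrate to at most $\Lambda D_{K+1}(x,y')=\Lambda f_M(x)$. The other terms are the summands with $h\ge1$. ∎

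**Confidence sets.** Write $\mathsf H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. For a bracket $U$ of width $T^{-2}$ and an episode policy $\pi$, let $m=\int\pi\sqrt{UP_{M^\star}}$. The product over episodes of $e^{1-m}\sqrt{U(\tau)/P_{M^\star}(\tau)}$ is a nonnegative supermartingale. If $U$ brackets $M$, then $m\le1-\frac12\mathsf H^2(P^\pi_M,P^\pi_{M^\star})+1/T$.

By Ville's inequality and a union bound, with probability $1-\delta$,
$$\mathcal L(M)-\mathcal L(M^\star)+\sum_{\text{past episodes}}\mathsf H^2(P_M^\pi,P^\pi_{M^\star})\le\beta$$
for all $M$ at all times. Thus $M^\star$ is always feasible, and the Hellinger sum of $M_i$ is at most $2\beta$.

**From Hellinger distance to $f_M$.** Let $b_h$ and $b^M_h$ be the beliefs of the two models after $h$ steps, with $b_h^M=\mu^M$ on histories that are impossible under $M$. Only $K$ actions affect $K+1$ observations. So $D_{K+1}(b_h,b_h^M)^2$ is at most $4A^K$ times the squared Hellinger distance between the two conditional futures under uniform actions.

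By the triangle inequality in $L_2$, the expected conditional squared Hellinger distance is at most four times the joint one. Therefore
$$\sum_{j<i}\sum_{h<H-K}\mathbb E^{\pi_j}f_{M_i}(b_h)^2\le32A^K\beta .$$
For $i\ge2$, the episodes with $h=0$ also give $D_K(\mu^\star,\mu^{M_i})^2\le8A^K\beta/(i-1)$.

**Elliptical potential.** By John's theorem, $X^\star$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$. Let
$$G_i=\sum_{h<H-K}\mathbb E^{\pi_i}[b_hb_h^\top],\qquad \Sigma_i=\tfrac1d\,\mathrm{Id}+\sum_{j<i}G_j,\qquad t_i=\mathrm{tr}(\Sigma_i^{-1}G_i).$$
Every linear functional $\ell$ dominated by $f_{M_i}$ satisfies $\ell^\top\Sigma_i\ell\le33A^K\beta$. Hence $f_{M_i}(x)^2\le33A^K\beta\,\|x\|^2_{\Sigma_i^{-1}}$. For $i\ge2$, optimism and Lemma 3 give
$$V^\star-V^{\pi_i}\le H\Lambda\Big(\sqrt{8A^K\beta/(i-1)}+2\sqrt{33A^K\beta H\min\{1,t_i\}}\Big).$$
Here the truncation is valid because the left side is at most $H$. Moreover,
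$$\sum_i\min\{1,t_i\}\le2\ln\frac{\det\Sigma_{I+1}}{\det\Sigma_1}\le2d\ln(1+IH).$$
Averaging over $i$ and applying Cauchy–Schwarz proves the theorem. ∎

## D Proof of Theorem 4

Let $b_h\in X$ be the law of $s_h$ given everything the policy has seen or drawn before $o_h$. By (2) and $\|w_h\|_\infty\le R+1$, we have $|\langle w_h,v\rangle|\le2R\zeta$ for all $v\in\mathcal V$. Thus
$$m_{h,v}=Z^+u,\qquad u=\mathbb E[\langle w_h,v\rangle b_h]/(2R\zeta),\qquad \|u\|\le1 .$$
We condition on all estimates having error at most $\zeta$. Let $U$ be the matrix whose columns are the vectors $u$ corresponding to $\mathcal D$.

### D.1 Preparation

Fix a dual tree for $(h,z)$ with $\|z\|_1=1$, and a deterministic policy $\pi$ on the block. Let $y=Uc_\emptyset$, and let $E=\sum\pi(\tau)e_\tau$, summed over internal nodes.

**Lemma 4 (Dual trees follow the dynamics).** For $0\le t\le h'-h$,
$$\sum_{|\tau|=t}\pi(\tau)\|z_\tau-ZB_\tau y\|_1\le3\Lambda_1E .$$

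*Proof.* For internal $\tau$, let $y_\tau=Uc_\tau$. The accuracy of the data gives
$$\|z_\tau-Zy_\tau\|_1\le e_\tau,\qquad\sum_{o,a}\|z_{\tau oa}-ZB_{oa}y_\tau\|_1\le e_\tau .$$
This proves the case $t=0$.

For internal nodes other than the root, put $d_{\tau oa}=y_{\tau oa}-B_{oa}y_\tau$. Then $\sum\pi(\tau)\|Zd_\tau\|_1\le2E$. For $\tau=\tau'oa$, telescoping gives
$$z_\tau-ZB_\tau y=(z_\tau-ZB_{oa}y_{\tau'})+\sum_{\tau=\tau_1\tau_2}ZB_{\tau_2}d_{\tau_1},$$
where $\tau_1$ and $\tau_2$ are nonempty. The first terms contribute at most $E$ in total. For fixed $\tau_1$, the policy-weighted sum over $\tau_2$ is at most $p_{|\tau_2|+K}(d_{\tau_1})\le\Lambda_1\|Zd_{\tau_1}\|_1$, by (1). The total is at most $E+2\Lambda_1E$. ∎

Choosing the actions of $\pi$ in (3) gives
$$\sigma_{\bar\Gamma_h}(z)\ge R_0\|z-z_\emptyset\|_1+RE+\sum_{\tau oa}\pi(\tau oa)\,r(o,a)\langle\mathbf 1,z_{\tau oa}\rangle+\sum_{\text{leaves}}\pi(\tau)\sigma_{\Gamma_{h'}}(z_\tau). \tag{4}$$

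**Lemma 5 (Dual trees are accurate).** We have $E\le3R_0/R$ and $\|Zy\|_1\le4$. At each depth, $\sum\pi(\tau)\|z_\tau\|_1\le8\Lambda_1$.

*Proof.* By Lemma 4 and (1), the sum at each depth is at most $\Lambda_1(\|Zy\|_1+3E)$. Also $\|Zy\|_1\le1+\|z-z_\emptyset\|_1+E$. So the reward term in (4) is at least $-\frac{R_0}4(1+\|z-z_\emptyset\|_1+4E)$.

The last term of (4) is nonnegative, and its left side is at most $R_0$. Hence
$$\tfrac34R_0\|z-z_\emptyset\|_1+(R-R_0)E\le\tfrac54R_0 .$$
This gives $\|z-z_\emptyset\|_1\le2$ and $E\le3R_0/R\le1$, and the other claims follow. ∎

### D.2 First Step: The Planner Terminates

**Lemma 6 (Long products have low approximate rank).** Suppose $X=\mathbb R^S$, and let $\chi=\min\{\gamma^2/4,\ 1/(100K)\}$. For each $\tau$ of length $L$ there is a subspace $W_\tau\subseteq\mathbb R^D$ of dimension at most $L+k$ such that, for all $\pi$ and $y$,
$$\sum_{|\tau|=L}\pi(\tau)\,\mathrm{dist}(ZB_\tau y,W_\tau)\le S(1-\chi)^L\Lambda_1\|Zy\|_1 .$$

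*Proof.* We first show that $\sum_o\max_sb_s\mathbb O(o\mid s)\ge\chi$ for every prior $b$. This is immediate if $\max_sb_s\ge1/(100K)$.

Otherwise, let $x_s=\varepsilon_sb_s$ with independent uniform signs $\varepsilon_s$. The point of $N$ nearest to $x$ has norm at most $2$. Take a $1/4$-net of this ball in $N$, of size at most $17^k$. For a net point $v$, clip each $v_s$ to $\bar v_s\in[-b_s,b_s]$. Then
$$\|x-v\|\ge\|x-\bar v\|=1-\sum_s\varepsilon_s\bar v_s .$$
By the sub-Gaussian maximal inequality, the expected maximum of the last sum over the net is at most $\sqrt{2k\ln17\cdot\max_sb_s}\le1/4$. So $\mathbb E\,\mathrm{dist}(x,N)\ge1/2$. Assumption 1 and Cauchy–Schwarz give
$$\frac\gamma2\le\mathbb E\|\mathbb Ox\|_1\le\sum_o\Big(\sum_sb_s^2\,\mathbb O(o\mid s)^2\Big)^{1/2}\le\Big(\sum_o\max_sb_s\mathbb O(o\mid s)\Big)^{1/2}.$$
This proves the claim. By the minimax theorem, there is a randomized guess $\hat s(o)$ that is correct with probability at least $\chi$ in every state.

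Given $\tau$ and a sequence of $L$ guesses, form $B'_\tau$ by setting to zero, in each factor of $B_\tau$, the column of the guessed state. By telescoping, $B_\tau-B'_\tau$ has rank at most $L$. Let $|B'_\tau|$ denote the sum of the entries of $B'_\tau$.

For random guesses, $\sum_\tau\pi(\tau)\mathbb E|B'_\tau|$ is the probability that all guesses are wrong, summed over initial states. It is therefore at most $S(1-\chi)^L$. For each $\tau$, fix the guesses that minimize $|B'_\tau|$. This choice does not depend on $\pi$. Set
$$W_\tau=Z\big(\mathrm{range}(B_\tau-B'_\tau)+B_\tau N\big).$$
Then $\mathrm{dist}(ZB_\tau y,W_\tau)\le|B'_\tau|\,\mathrm{dist}(y,N)$. Finally, $\mathrm{dist}(y,N)\le p_K(y)/\gamma\le\Lambda_1\|Zy\|_1$. ∎

In case (a), $S\le O+k$ because $\ker\mathbb O\subseteq N$. Take the least $L$ with $(O+k)(1-\chi)^L\le\eta\kappa/(64\Lambda_1)$, and put $d_0=L+k$. In case (b), take $L=1$, $W_\tau=ZX$ and $d_0=d$. In both cases, Lemmas 4–6 show that every tested tree satisfies, for every deterministic $\pi$,
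$$\sum_{\text{leaves}}\pi(\tau)\,\mathrm{dist}(z_\tau,W_\tau)\le\frac{9\Lambda_1R_0}{R}+\frac{\eta\kappa}{16}=\frac{\eta\kappa}8 .$$

Let $\mathcal C$ be a $\kappa/8$-net of the union of the radius-$2$ balls of the spaces $W_\tau$. We can take $|\mathcal C|\le(AO)^L(33/\kappa)^{d_0}$.

Suppose that a tree fails its test for the policy $\pi$. Since $\rho(z)\le\|z\|_1$, leaves with $\mathrm{dist}(z_\tau,W_\tau)>\kappa\|z_\tau\|_1/4$ contribute at most $\eta/2$ to the test. By Lemma 5, leaves with $\rho(z_\tau)\le\kappa\|z_\tau\|_1$ also contribute at most $\eta/2$. So some leaf is of neither kind.

Its normalization is within $3\kappa/8$ of a point $c\in\mathcal C$, and farther than $\kappa$ from $\mathcal Z$. Thus $\mathrm{dist}(c,\mathcal Z)$ exceeds $\kappa/2$ before the update and is at most $\kappa/2$ after it. There are therefore at most $|\mathcal C|$ updates, and $|\mathcal Z|\le1+(AO)^L|\mathcal C|$.

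### D.3 Second Step: Optimism

Let $V_h^\star(x)$ be the maximum over policies of the value from step $h$, where each policy's value is extended linearly to $X$. Define
$$\theta_h=3R_0\eta(H_0-h)\le\epsilon/4,\qquad F_h=V_h^\star-\theta_hp_{H-h}.$$
By (1), $|F_h(x)-F_h(x')|\le(H+1)p_H(x-x')\le\frac{R_0}2\|Zx-Zx'\|_1$.

**Lemma 7.** When the planner stops, every checkpoint $h$ satisfies
$$\sigma_{\Gamma_h}(z)\ge F_h(x)-R_0\|z-Zx\|_1-2R_0\rho(z)\qquad\text{for all }z\in\mathbb R^D,\ x\in X .$$

*Proof.* At $H_0$ the inequality holds without the last term, because those promises are exact. We proceed by backward induction. By positive homogeneity and the $R_0$-Lipschitz continuity of $\sigma_{\Gamma_h}$, it suffices to treat $z\in\mathcal Z$.

Take the dual tree that passed the test, or any dual tree if $h'=H_0$. Let $\pi$ be the first $h'-h$ steps of a deterministic policy that attains $V_h^\star(y)$.

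In (4), apply the induction hypothesis at each leaf with $x=B_\tau y$, and replace each $z_\tau$ by $ZB_\tau y$ in the reward term. By Lemma 4, these replacements cost at most $3\Lambda_1(H+R_0)E\le(R-R_0)E$. The terms involving $\rho$ cost at most $2R_0\eta$. Rounding costs at most $\zeta\le R_0\eta$, as ensured below. Since $\|z-Zy\|_1\le\|z-z_\emptyset\|_1+E$, we obtain
$$\sigma_{\Gamma_h}(z)\ge V_h^\star(y)-\theta_{h'}p_{H-h}(y)+R_0\|z-Zy\|_1-3R_0\eta .$$
Now $1=\|z\|_1\le p_{H-h}(y)+\|z-Zy\|_1$ and $3\eta\le1/2$. Therefore
$$\sigma_{\Gamma_h}(z)\ge F_h(y)+\tfrac{R_0}2\|z-Zy\|_1\ge F_h(x)-\tfrac{R_0}2\|z-Zx\|_1 .\qquad∎$$

Taking $h=0$, $z=\hat z_0$ and $x=\mu$ gives
$$\langle g_0,Z\mu\rangle\ge V^\star-\epsilon/4-2R_0\zeta. \tag{5}$$

### D.4 Third Step: Exploration and Complexity

By (2), $\langle w_h,Z^+b_h\rangle$ equals the value of the current promise minus the conditional expectation of the reward and the next promise. Here rewards are counted only until the policy quits, and the uncounted rewards are nonnegative. Drawing a point at a checkpoint preserves the expected promise, and undoing the rounding changes it by at most $\zeta$. Telescoping gives
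$$\langle g_0,Z\mu\rangle\le V^{\hat\pi}+H\zeta+\sum_{h<H_0}\mathbb E\langle w_h,Z^+b_h\rangle. \tag{6}$$

We have $\Sigma\succeq\zeta^2\,\mathrm{Id}$ and $\|v\|_{\Sigma^{-1}}\le1$ for $v\in\mathcal V$. When the main loop stops, $\|m_{h,v}\|_{\Sigma^{-1}}\le2$ for all $h,v$. Using $w_h=\Sigma^{-1}\sum_v\langle w_h,v\rangle v$, we get
$$\mathbb E\langle w_h,Z^+b_h\rangle=2R\zeta\sum_{v\in\mathcal V}v^\top\Sigma^{-1}m_{h,v}\le4R\zeta|\mathcal V|. \tag{7}$$

Each added vector has norm at most $A+2$ and at least doubles $\det\Sigma$. After $J$ additions we therefore have $2^J\le(1+J(A+2)^2/\zeta^2)^{D^+}$. Thus $J\le J_{\max}=O(D^+\ln(D^+/\zeta))$.

Choose $\zeta$ so that
$$\zeta\big(2R_0+H+4HR(D^++J_{\max})\big)\le\epsilon/2 .$$
This is possible with $1/\zeta=(AOH)^{O(K)}(\gamma\epsilon)^{-O(1)}$, and it implies $\zeta\le R_0\eta$. By (5), (6) and (7), the returned policy is $\epsilon$-optimal.

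**Episodes.** Every estimated coordinate is the mean of a variable bounded by $A$. We estimate it to accuracy $\zeta/(2D^+)$, and we round the entries of $\hat m_{h,v}$ to the same precision. Hoeffding's inequality and a union bound over at most $J_{\max}+1$ rounds show that $\mathrm{poly}(H,D^+,1/\zeta)\ln(2/\delta)$ episodes suffice for the event on which we conditioned.

**Time.** We may take the parameters to be rational. The data, the dictionary and the checkpoint promises are all rounded, so bit sizes do not accumulate. The number and the size of the linear programs are polynomial in $H$, $D^+$, $1/\zeta$, $(AO)^L$ and $|\mathcal C|$. Also $\ln(1/\kappa)=O(K\ln n)$.

In case (a), $L=O(K(k+\gamma^{-2})\ln n)$, so $\ln|\mathcal C|=O(K^2(k+\gamma^{-2})\ln^2n)$. In case (b), $\ln|\mathcal C|=O(dK\ln n)$. These give the stated running times. ∎
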